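\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\CCC}{\mathbf{C}}
\newcommand{\MMM}{\mathbf{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}

\title{What probability adds to universal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk and Pavlovic constructed a universal prediction system and an \emph{a priori} time semimeasure $\MMM$
  that rely on no statistical assumptions.
  We determine how they compare with semicomputable predictors that do rely on such assumptions.
  On almost every sequence $\omega$, under any computable measure $\mu$,
  $\MMM$ dominates every lower semicomputable function that is summable along that one sequence.
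  It follows that $\MMM$ is the remainder term in two classical theorems:
  the prefix complexity of the first $n$ observations is $-\log\mu(\omega^n)-\log\MMM(\omega^n)+O(1)$,
  and Solomonoff's probability of each possible next observation is, to within a constant factor,
  its true probability plus $\MMM(\omega^n)$.
  For prediction sets the cost of doing without probability is a square root.
  Whatever a predictor with finitely many errors prohibits at time $n$,
  the universal system prohibits at level $O(\sqrt n)$,
  and this cannot be improved by any computable factor increasing to infinity.
  The domination, the two formulas, and the square-root bound can all fail on Martin-L\"of random sequences.
\end{abstract}

\section{Introduction}

This paper is about online prediction of a sequence
\[
  \omega=(z_1,z_2,\ldots)\in\Z^\infty
\]
of observations from a finite set $\Z$ with at least two elements.
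In binary classification an observation consists of an object and its label, but we will not need this structure.

Finite sequences are denoted by $\sigma,\tau\in\Z^*$, the empty one by $\Box$, and the length of $\sigma$ by $|\sigma|$.
We write $\sigma z$ for $\sigma$ followed by $z\in\Z$,
$\tau\sqsubseteq\sigma$ if $\tau$ is a prefix of $\sigma$, and $\tau\sqsubset\sigma$ if it is a proper prefix.
The prefix of $\omega$ of length $n$ is $\omega^n$, and $[\sigma]$ is the set of infinite continuations of $\sigma$.
Logarithms are binary, $\N:=\{1,2,\ldots\}$, and ``r.e.''\ means recursively enumerable.
We write $u\lesssim v$ for $u=O(v)$, and $u\asymp v$ for $u\lesssim v\lesssim u$.
The implied constants may depend on the infinite sequence, the measure, and the predictor under discussion,
but never on $n$, $\sigma$, or $z$.

A \emph{predictor} is a lower semicomputable function $f:\Z^*\to[0,\infty]$.
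The number $f(\sigma z)$ is what it stakes on the claim that $z$ will not follow $\sigma$.
We say that $f$ is \emph{valid on} $\omega$ if its total loss is finite:
\[
  \sum_{n=0}^\infty f(\omega^n)<\infty.
\]
For example, the indicator of an r.e.\ set of prohibited sequences is valid on $\omega$
if it makes finitely many errors on $\omega$.

Vovk and Pavlovic \cite{VP} studied prediction with guarantees that hold for \emph{all} sequences.
Their \emph{a priori} time semimeasure $\MMM$ is the largest predictor, to within a constant factor,
whose loss never exceeds~1.
Their universal prediction system $\U$, used at level $N$, never makes more than $N$ errors,
and it is the strongest system of this kind to within a constant factor in~$N$.
The competitors that a statistician would put forward come with no such guarantee.
They do well if some probabilistic model is correct and may do arbitrarily badly otherwise.
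One class of such competitors, computable conformal predictors under the IID assumption,
is treated in \cite[Theorem~19]{VP}.
We ask the general question: how much can a predictor gain by relying on a probability measure?

\subsection*{The results of this paper}

Let $\mu$ be any computable probability measure on $\Z^\infty$.
After recalling definitions in Section~\ref{sec:background},
we prove the following four statements for $\mu$-almost all $\omega$ (in fact, for all 2-random $\omega$).
\begin{itemize}
\item
  Every predictor $f$ that is valid on $\omega$ satisfies $f(\omega^n)\lesssim\MMM(\omega^n)$,
  whatever it does on other sequences (Section~\ref{sec:universality}).
\item
  Prefix Kolmogorov complexity satisfies (Section~\ref{sec:complexity})
  \[
    K(\omega^n)=-\log\mu(\omega^n)-\log\MMM(\omega^n)+O(1).
  \]
\item
  Solomonoff's universal semimeasure $\xi$ satisfies, for all $z\in\Z$ (Section~\ref{sec:Solomonoff}),
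  \[
    \xi(z\mid\omega^n)\asymp\mu(z\mid\omega^n)+\MMM(\omega^n).
  \]
\item
  If an r.e.\ set of prohibited sequences makes finitely many errors on $\omega$,
  then everything it prohibits after $\omega^n$ is prohibited by $\U$ at level $O(\sqrt n)$
  (Section~\ref{sec:root}). The trivial bound is $O(n)$.
\end{itemize}
The first statement is the source of the other three.
It says that nothing is lost, beyond a constant factor, on the observations that actually occur.
The last one bounds what is lost on the observations that do not occur,
and Section~\ref{sec:optimal} shows that its square root is optimal.
Section~\ref{sec:ML} shows that Martin-L\"of randomness of $\omega$ does not suffice for any of the four.

The left-hand sides of the two displayed formulas have been studied since the 1960s and 1970s.
As far as we know, neither had been determined with this accuracy for general~$\mu$.
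We compare with the known bounds after the corresponding proofs.

\section{Time complexity and randomness}
\label{sec:background}

We first recall the notions of \cite{VP}.
A \emph{law of nature} is an r.e.\ prefix-free subset of $\Z^*$.
A \emph{prediction system} is a uniformly r.e.\ sequence $\mathcal L=(L_1,L_2,\ldots)$ of laws of nature.
At level $N$ it prohibits the elements of $\mathcal L_{\le N}:=L_1\cup\dots\cup L_N$;
no sequence has more than $N$ prefixes in this set.
Let $\U$ be the universal prediction system, and let
\[
  \pi(\sigma):=\min\{N\mid\sigma\in\U_{\le N}\}
\]
be the level at which it starts to prohibit $\sigma$.
The smaller $\pi(\sigma)$, the more confident the prohibition; we always have $\pi(\sigma)=O(|\sigma|+1)$.
By \cite[Theorem~3]{VP}, for any uniformly r.e.\ sequence $\mathcal L^1,\mathcal L^2,\ldots$ of prediction systems
there is $c$ such that, for all $j,N\in\N$,
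\begin{equation}\label{eq:U}
  \sigma\in\mathcal L^j_{\le N}\Longrightarrow\pi(\sigma)\le cj^2N.
\end{equation}

A \emph{time semimeasure} is a function $g:\Z^*\to[0,1]$ with $\sum_n g(\alpha^n)\le1$ for all $\alpha\in\Z^\infty$.
The \emph{a priori} time semimeasure $\MMM$ is lower semicomputable,
and $g\lesssim\MMM$ for every lower semicomputable time semimeasure $g$ \cite[Theorem~9]{VP}.
Taking $g(\sigma z):=\MMM(\sigma)$ and $g(\Box):=0$ gives
\begin{equation}\label{eq:shift}
  \MMM(\sigma)\lesssim\MMM(\sigma z).
\end{equation}
The \emph{time complexity} $\CCC(\sigma)$ is the least complexity of a law of nature containing $\sigma$.
It measures the information needed to stop right after reading $\sigma$;
see Andreev, Posobin, and Shen \cite{APS} for equivalent definitions.
By \cite[Theorems~6, 8, and~10]{VP}, $\CCC=\log\pi+O(1)$ and
$\CCC-O(1)\le-\log\MMM\le\CCC+2\log(\CCC+1)+O(1)$.
In particular,
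\begin{equation}\label{eq:pi}
  \pi(\sigma)\lesssim1/\MMM(\sigma).
\end{equation}

The remaining notions are classical; see \cite{DH,SUV}.
Put $m(\sigma):=2^{-K(\sigma)}$.
By the coding theorem, $q\lesssim m$ for every lower semicomputable $q\ge0$ with $\sum_\sigma q(\sigma)<\infty$.
A \emph{semimeasure} is a function $\nu:\Z^*\to[0,1]$ with $\nu(\sigma)\ge\sum_z\nu(\sigma z)$.
We fix a lower semicomputable semimeasure $\xi$ that is largest to within a constant factor.
For a measure $\mu$ we write $\mu(\sigma)$ for $\mu([\sigma])$.
We set $\mu(z\mid\sigma):=\mu(\sigma z)/\mu(\sigma)$, and similarly for $\xi$.
Our conventions are $0/0:=0$ and $u/0:=\infty$ for $u>0$.
With them, $q/\mu$ is lower semicomputable whenever $q\ge0$ is lower semicomputable and $\mu$ is computable.

Let $\mu$ be a computable probability measure,
and let $\omega$ be Martin-L\"of random for $\mu$ relative to an oracle $A$.
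Then $\mu(\omega^n)>0$ for all $n$, and the following hold.
\begin{itemize}
\item[(R1)]
  If a semimeasure $\nu$ is lower semicomputable relative to $A$, then $\nu(\omega^n)\lesssim\mu(\omega^n)$.
\item[(R2)]
  If $q\ge0$ is lower semicomputable relative to $A$ and $\sum_\sigma q(\sigma)<\infty$,
  then $\sum_n q(\omega^n)/\mu(\omega^n)<\infty$.
\end{itemize}
The first is the easy half of the Levin--Schnorr theorem.
The second goes back to G\'acs \cite{Gacs} and, for $q=m$, is known as the ample excess lemma \cite{MY1}.

A sequence is \emph{2-random} for $\mu$ if it is Martin-L\"of random for $\mu$ relative to the halting problem $0'$.
Almost all sequences are 2-random.
Let $\Omega\in(0,1)$ be Chaitin's halting probability,
a lower semicomputable Martin-L\"of random real that is Turing equivalent to $0'$.
A sequence $\omega$ is \emph{low for $\Omega$} if $\Omega$ is Martin-L\"of random relative to $\omega$ \cite{NST}.
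\begin{itemize}
\item[(R3)]
  A sequence that is 2-random for a computable measure is low for $\Omega$.
\end{itemize}
Indeed, if $\omega$ is random relative to $\Omega$,
then by van Lambalgen's theorem the pair $(\Omega,\omega)$ is random for the product measure,
and by the same theorem $\Omega$ is random relative to~$\omega$.

\section{Universality on individual sequences}
\label{sec:universality}

By definition, $\MMM$ dominates the predictors whose loss is bounded on all sequences.
The next theorem removes every requirement on sequences other than the observed one.
No probability measure on the data appears in it.

\begin{theorem}\label{thm:main}
  Let $\omega$ be low for $\Omega$.
  Every predictor $f$ that is valid on $\omega$ satisfies
  \[
    f(\omega^n)\lesssim\MMM(\omega^n).
  \]
\end{theorem}

For computable $f$ this is true for every $\omega$: follow $f$ until its loss exceeds a suitable constant.
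For lower semicomputable $f$ this does not work.
A stake at $\sigma$ may be discovered only after the whole allowance has been spent
on some continuation of $\sigma$ that $\omega$ never visits.
We will therefore release the allowance gradually, at the rate at which $\Omega$ is approximated.
Stakes wait in a queue, and shorter sequences are served first.

\begin{proof}
  Let $0=\Omega_0<\Omega_1<\cdots$ be a computable sequence of rationals tending to $\Omega$.
  Let $0=f_0\le f_1\le\cdots$ be uniformly computable rational-valued functions tending to $f$
  such that $f_s(\sigma)=0$ for $|\sigma|>s$.

  For each $k\in\N$ we construct a time semimeasure $g=g^k$, without using $\omega$.
  Set $g_0:=0$ and $g_{s+1}:=g_s+\Delta_s$, where $\Delta_s$ is defined by induction on $|\sigma|$:
  \[
    \Delta_s(\sigma)
    :=
    \min\Bigl\{
      2^{-k}f_{s+1}(\sigma)-g_s(\sigma),\;\;
      \Omega_{s+1}-\Omega_s-\sum_{\tau\sqsubset\sigma}\Delta_s(\tau)
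    \Bigr\}.
  \]
  Induction on $s$ and $|\sigma|$ shows that $\Delta_s\ge0$, that $g_s\le2^{-k}f_s$, and that
  \begin{equation}\label{eq:served}
    \sum_{\tau\sqsubseteq\sigma}\Delta_s(\tau)
    =
    \min\Bigl\{
      \sum_{\tau\sqsubseteq\sigma}\bigl(2^{-k}f_{s+1}(\tau)-g_s(\tau)\bigr),\;\;
      \Omega_{s+1}-\Omega_s
    \Bigr\}.
  \end{equation}
  Hence the sum of $g:=\lim_s g_s$ along any sequence is at most $\Omega<1$.
  So $g$ is a time semimeasure, and it is lower semicomputable uniformly in $k$.
  It suffices to find $k$ for which $g=2^{-k}f$ on all prefixes of $\omega$.

  Define the new demand and the backlog along $\omega$ at stage $s$ by
  \[
    a_s:=2^{-k}\sum_n\bigl(f_{s+1}(\omega^n)-f_s(\omega^n)\bigr),
    \qquad
    b_s:=\sum_n\bigl(2^{-k}f_s(\omega^n)-g_s(\omega^n)\bigr).
  \]
  Only the terms with $n\le s+1$ can be nonzero,
  so these are nonnegative rationals computable from $k$, $s$, and the oracle $\omega$.
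  By \eqref{eq:served},
  \[
    b_{s+1}=b_s+a_s-\min\{b_s+a_s,\;\Omega_{s+1}-\Omega_s\}.
  \]
  In terms of $T_s:=\Omega_s+b_s$ this reads
  \begin{equation}\label{eq:Lindley}
    T_0=0,\qquad T_{s+1}=\max\{T_s+a_s,\;\Omega_{s+1}\}.
  \end{equation}
  Consider the union of open intervals
  \[
    V_k:=\bigcup_s\,(T_s,\;T_s+a_s).
  \]
  It is effectively open relative to $\omega$, uniformly in $k$.
  Its Lebesgue measure is at most $\sum_s a_s=2^{-k}\sum_n f(\omega^n)$.
  Since $f$ is valid on $\omega$, the sets $V_k$ form, after a shift of the index, a Martin-L\"of test relative to $\omega$.
  Therefore $\Omega\notin V_k$ for some $k$, which we now fix.

  We claim that $T_s<\Omega$ for all $s$.
  This is true for $s=0$.
  If $T_s<\Omega$, then $\Omega\notin V_k$ forces $T_s+a_s\le\Omega$,
  and the inequality is strict because $\Omega$ is irrational.
  Now \eqref{eq:Lindley} gives $T_{s+1}<\Omega$.

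  It follows that $b_s<\Omega-\Omega_s\to0$.
  All terms in the sum defining $b_s$ are nonnegative, so each of them tends to zero.
  Thus $f(\omega^n)=2^k g(\omega^n)\lesssim\MMM(\omega^n)$.
\end{proof}

\begin{remark}
  Paying for an enumeration out of the increments of $\Omega$, and obtaining a test if the payments fall behind,
  is the method of Ku\v{c}era and Slaman \cite{KS}.
  Miller \cite{Miller} used a relativized argument of this kind to show that
  $K(n)\le K^\omega(n)+O(1)$ infinitely often when $\omega$ is low for $\Omega$.
  Equation \eqref{eq:Lindley} is a form of Lindley's recursion for a queue \cite{Lindley}.
  What we add is the priority given to shorter sequences.
  It makes the service received by $\sigma$ independent of the continuations of $\sigma$,
  so that a single construction runs the queues of all infinite sequences consistently.
\end{remark}

\section{Prefix complexity of random data}
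\label{sec:complexity}

By the Levin--Schnorr theorem, $\omega$ is Martin-L\"of random for $\mu$
if and only if $K(\omega^n)+\log\mu(\omega^n)$ is bounded below.
This excess of complexity over code length tends to infinity by (R2), but it does so very irregularly.
We can now say what it is.

\begin{theorem}\label{thm:K}
  If $\omega$ is 2-random for a computable measure $\mu$, then
  \begin{equation}\label{eq:K}
    K(\omega^n)=-\log\mu(\omega^n)-\log\MMM(\omega^n)+O(1).
  \end{equation}
\end{theorem}

\begin{proof}
  We have $\sum_\sigma\mu(\sigma)\MMM(\sigma)=\int\sum_n\MMM(\alpha^n)\,\mu(d\alpha)\le1$.
  So the coding theorem gives, for all $\sigma$,
  \begin{equation}\label{eq:easy}
    \mu(\sigma)\MMM(\sigma)\lesssim m(\sigma).
  \end{equation}
  Conversely, the predictor $m/\mu$ is valid on $\omega$ by (R2).
  By (R3) and Theorem~\ref{thm:main}, $m(\omega^n)/\mu(\omega^n)\lesssim\MMM(\omega^n)$.
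\end{proof}

Thus the complexity of the first $n$ observations is the cost of generating them plus the cost of knowing when to stop.
The second cost is given by one and the same function for all~$\mu$.
Since $\xi(\omega^n)\asymp\mu(\omega^n)$ by (R1), the measure can be removed from the formula:
\begin{equation}\label{eq:three}
  m(\omega^n)\asymp\xi(\omega^n)\,\MMM(\omega^n).
\end{equation}
On typical data the discrete \emph{a priori} probability is the product of the continuous one
and the \emph{a priori} time semimeasure.
We may take as $\mu$ the mixture of a computable parametric family with respect to a computable prior.
So \eqref{eq:three} also holds almost surely under Lebesgue-almost every IID or Markov law.

\begin{remark}
  For a fair coin, the known bounds are
  \begin{equation}\label{eq:sandwich}
    n+K^\omega(n)-O(1)\le K(\omega^n)\le n+K(n)+O(1).
  \end{equation}
  The lower bound follows from the ample excess lemma \cite{MY1}.
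  Miller \cite{Miller} showed that 2-random sequences attain the upper bound infinitely often,
  and Miller and Yu \cite{MY2} studied the size of the oscillations.
  The two bounds are $(1-o(1))\log n$ apart for infinitely many $n$,
  for example when the binary expansion of $n$ is 1 followed by a prefix of $\omega$.

  To compare \eqref{eq:K} with \eqref{eq:sandwich}, put $J(\sigma):=\max_{\alpha\in[\sigma]}K^\alpha(|\sigma|)$.
  As in the plain case \cite[Theorem~6]{APS}, $J$ is upper semicomputable by compactness.
  By Kraft's inequality, $2^{-J}$ is a time semimeasure, so $-\log\MMM\le J+O(1)$.
  The coding theorem relative to $\alpha$, applied to $n\mapsto\MMM(\alpha^n)$, gives the opposite inequality.
  Hence, for 2-random $\omega$,
  \[
    K(\omega^n)=n+\max_{\alpha\in[\omega^n]}K^\alpha(n)+O(1).
  \]
  At the other extreme, when $\mu$ is concentrated on a constant sequence,
  \eqref{eq:K} reduces to the last equality in \cite[Theorem~20]{VP}.
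\end{remark}

\begin{remark}
  The constant in \eqref{eq:K} depends on $\omega$, but its distribution has exponential tails.
  For $f=m/\mu$, the sets $V_k=V_k(\omega)$ in the proof of Theorem~\ref{thm:main} are defined for all $\omega$,
  and their expected Lebesgue measure is at most $2^{-k}$.
  So the function $r\mapsto\sum_k k^{-2}2^k\mu\{\omega\mid r\in V_k(\omega)\}$
  is lower semicomputable and integrable, and therefore finite at $r=\Omega$.
  Also $g^k\lesssim k^2\MMM$ uniformly in $k$.
  Hence, with probability $1-O(k^22^{-k})$,
  the error term in \eqref{eq:K} is at most $k+2\log k+c$ in absolute value for all $n$,
  where $c$ depends only on~$\mu$.
\end{remark}

\section{Solomonoff's predictor}
\label{sec:Solomonoff}

Solomonoff \cite{Sol} proved that $\xi(z\mid\omega^n)-\mu(z\mid\omega^n)\to0$ almost surely.
This does not tell us how seriously $\xi$ takes an improbable or impossible observation at a given moment.
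The next theorem does.

\begin{theorem}\label{thm:Sol}
  If $\omega$ is 2-random for a computable measure $\mu$, then, for all $n$ and all $z\in\Z$,
  \[
    \xi(z\mid\omega^n)\asymp\mu(z\mid\omega^n)+\MMM(\omega^n).
  \]
\end{theorem}

\begin{proof}
  By the maximality of $\xi$ and (R1), there is $c\in\N$ such that
  $\mu(\sigma)\le c\,\xi(\sigma)$ for all $\sigma$ and $\xi(\omega^n)\le c\,\mu(\omega^n)$ for all $n$.

  For the lower bound, note that $\xi\gtrsim m$,
  since $\sigma\mapsto\sum_{\tau\sqsupseteq\sigma}m(\tau)$ is a lower semicomputable semimeasure.
  By \eqref{eq:easy},
  \[
    \xi(\omega^nz)\gtrsim m(\omega^nz)\asymp m(\omega^n)\gtrsim\mu(\omega^n)\MMM(\omega^n).
  \]
  Also $\xi(\omega^nz)\ge\mu(\omega^nz)/c$.
  Add these two inequalities and divide by $\xi(\omega^n)\le c\,\mu(\omega^n)$.

  For the upper bound, consider the r.e.\ set
  \[
    W:=\{\sigma\mid\xi(\sigma)>c\,\mu(\sigma)\}
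  \]
  and the set $W_0$ of those elements of $W$ that have no proper prefix in $W$.
  Define
  \[
    f(\sigma):=\frac{1}{\mu(\sigma)}\sum_{z:\,\sigma z\in W}\xi(\sigma z),
    \qquad
    q(\sigma):=\sum_{z:\,\sigma z\in W_0}\xi(\sigma z).
  \]
  The function $f$ is a predictor.
  The set $W_0$ is prefix-free and decidable relative to $0'$.
  Hence $\sum_\sigma q(\sigma)\le1$, and $q$ is lower semicomputable relative to $0'$.
  No prefix of $\omega$ is in $W$, so $\omega^nz\in W$ if and only if $\omega^nz\in W_0$.
  Therefore $f(\omega^n)=q(\omega^n)/\mu(\omega^n)$, and $f$ is valid on $\omega$ by (R2) with $A=0'$.
  By (R3) and Theorem~\ref{thm:main},
  \[
    \xi(\omega^nz)
    \le c\,\mu(\omega^nz)+\mu(\omega^n)f(\omega^n)
    \lesssim\mu(\omega^nz)+\mu(\omega^n)\MMM(\omega^n).
  \]
  It remains to divide by $\xi(\omega^n)\ge\mu(\omega^n)/c$.
\end{proof}

The theorem implies $\sum_z\xi(z\mid\omega^n)\asymp1$, so it also holds for the normalized version of $\xi$.

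Suppose that the data are noisy but obey a strict law, such as ``no raven is white''.
Then the probability that the universal Bayesian gives to a white raven at the next step is $\MMM(\omega^n)$,
to within a constant factor.
The Bayesian doubts a true law exactly at the moments whose time complexity is low.

\begin{remark}
  For a computable deterministic sequence, Hutter \cite[Section~5]{Hutter} showed
  that a wrong continuation gets probability of order $2^{-K(n)}$.
  This is the special case of Theorem~\ref{thm:Sol} in which $\mu$ is a point mass.
  Ebtekar and Cohen \cite{EC} use the stopping probability of a history as a measure of its novelty.
  The proof of their safety theorem contains, in an interactive setting,
  the lower bound for the probability of an unprecedented event in terms of stopping probability.
  The new part of Theorem~\ref{thm:Sol} is the matching upper bound.
\end{remark}

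\section{The square-root law}
\label{sec:root}

Theorem~\ref{thm:main} compares $f$ with $\MMM$ on the prefixes of $\omega$.
A prediction set is also judged by the observations $z\ne z_{n+1}$ that it excludes, and we now turn to these.
The first result says that $\MMM$ matches any stake of a valid predictor
after discounting it by the probability of losing it.

\begin{theorem}\label{thm:discount}
  Let $\omega$ be 2-random for a computable measure $\mu$,
  and let $f\le1$ be a predictor that is valid on $\omega$.
  Then, for all $n$ and all $z\in\Z$,
  \[
    \mu(z\mid\omega^n)\,f(\omega^nz)\lesssim\MMM(\omega^n).
  \]
\end{theorem}

\begin{proof}
  The function $\bar f(\sigma):=\sum_z\mu(z\mid\sigma)f(\sigma z)$ is a predictor with values in $[0,1]$.
  By (R3) and Theorem~\ref{thm:main}, it suffices to show that $\bar f$ is valid on $\omega$.
  Define $\nu(\Box):=1$ and
  \[
    \nu(\sigma z):=\nu(\sigma)\,\mu(z\mid\sigma)\,\frac{1-f(\sigma z)/2}{1-\bar f(\sigma)/2}.
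  \]
  This is a semimeasure.
  It is computable relative to $0'$, because bounded lower semicomputable functions are.
  By (R1) with $A=0'$, the ratio
  \[
    \frac{\nu(\omega^n)}{\mu(\omega^n)}
    =
    \frac{\prod_{i=1}^{n}\bigl(1-f(\omega^i)/2\bigr)}{\prod_{i=0}^{n-1}\bigl(1-\bar f(\omega^i)/2\bigr)}
  \]
  is bounded.
  The numerator is bounded away from zero, since $f$ is valid on $\omega$.
  Hence so is the denominator, which means that $\sum_i\bar f(\omega^i)<\infty$.
\end{proof}

The only guarantee built into $\MMM$ concerns its total loss.
Nevertheless, it bounds the true conditional probabilities at every step,
and it recovers those of the observations that occur.

\begin{corollary}
  If $\omega$ is 2-random for a computable measure $\mu$, then, for all $n$ and all $z\in\Z$,
  \[
    \mu(z\mid\omega^n)\lesssim\frac{\MMM(\omega^n)}{\MMM(\omega^nz)},
    \qquad
    \mu(z_{n+1}\mid\omega^n)\asymp\frac{\MMM(\omega^n)}{\MMM(\omega^{n+1})}.
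  \]
\end{corollary}

\begin{proof}
  For the first relation take $f:=\MMM$ in Theorem~\ref{thm:discount}.
  For the second, apply \eqref{eq:K} to $n$ and $n+1$ and use $K(\omega^{n+1})=K(\omega^n)+O(1)$.
\end{proof}

The discount in Theorem~\ref{thm:discount} is heavy only for improbable observations,
and these can be prohibited without consulting $f$ at all.
Balancing the two cases gives a bound in which $\mu$ does not appear.

\begin{theorem}\label{thm:root}
  Let $\omega$ be 2-random for a computable measure,
  and let $f\le1$ be a predictor that is valid on $\omega$.
  Then, for all $n\in\N$ and $z\in\Z$ with $f(\omega^nz)>0$,
  \begin{equation}\label{eq:root}
    \pi(\omega^nz)\lesssim\sqrt{\frac{n}{f(\omega^nz)}}\;\log\frac{2}{f(\omega^nz)}.
  \end{equation}
  In particular, if an r.e.\ set $F\subseteq\Z^*$ contains only finitely many prefixes of $\omega$,
  then $\pi(\omega^nz)=O(\sqrt n)$ whenever $\omega^nz\in F$.
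\end{theorem}

\begin{proof}
  Let $\mu$ be the measure.
  For $j,n\in\N$ put
  \[
    \theta_j(n):=\frac{2^{j/2}}{j\sqrt n}.
  \]
  The set of $\sigma$ with $\mu(\sigma)>0$ is r.e., and $\mu(z\mid\sigma)$ is computable on it.
  So there is an algorithm which, given $j$, $z$, and a nonempty $\sigma$ with $\mu(\sigma)>0$,
  declares $\sigma z$ to be \emph{$j$-rare} or not in such a way that
  \[
    \mu(z\mid\sigma)<\theta_j(|\sigma|)
    \;\Longrightarrow\;
    \text{$\sigma z$ is $j$-rare}
    \;\Longrightarrow\;
    \mu(z\mid\sigma)\le2\theta_j(|\sigma|).
  \]
  No other sequences are $j$-rare.
  Let $r_j(\tau)$ be the number of $j$-rare prefixes of $\tau$, including $\tau$ itself.
  We can compute $r_j(\sigma z)$ whenever $\mu(\sigma)>0$.
  The sets
  \[
    L^j_i:=\{\tau\mid\text{$\tau$ is $j$-rare and $r_j(\tau)=i$}\}
  \]
  are thus uniformly r.e., and each is prefix-free.
  By \eqref{eq:U},
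  \begin{equation}\label{eq:rare}
    \text{$\omega^nz$ is $j$-rare}
    \;\Longrightarrow\;
    \pi(\omega^nz)\lesssim j^2\bigl(r_j(\omega^n)+1\bigr).
  \end{equation}
  Here and in the rest of the proof the constants do not depend on $j$.

  To bound $r_j(\omega^n)$, consider the uniformly lower semicomputable functions
  \[
    \nu_j(\sigma):=\mu(\sigma)\,2^{r_j(\sigma)}\exp\Bigl(-2|\Z|\sum_{i=1}^{|\sigma|-1}\theta_j(i)\Bigr).
  \]
  After a nonempty $\sigma$, the conditional probability of a $j$-rare continuation
  is at most $u:=2|\Z|\theta_j(|\sigma|)$.
  Since $1+u\le e^u$, each $\nu_j$ is a semimeasure.
  Applying (R1) to $\sum_j2^{-j}\nu_j$ and taking logarithms, we get
  \[
    r_j(\omega^n)+1\lesssim j+\sum_{i=1}^{n-1}\theta_j(i)\lesssim\frac{2^{j/2}\sqrt n}{j};
  \]
  the last step uses $j^2=O(2^{j/2})$.

  Now choose $j\in\N$ so that $2^{-j}<f(\omega^nz)\le2^{1-j}$.
  If $\omega^nz$ is $j$-rare, \eqref{eq:rare} gives $\pi(\omega^nz)\lesssim j2^{j/2}\sqrt n$.
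  If it is not, then $\mu(z\mid\omega^n)\ge\theta_j(n)$,
  and \eqref{eq:pi}, \eqref{eq:shift}, and Theorem~\ref{thm:discount} give
  \[
    \pi(\omega^nz)\lesssim\frac{1}{\MMM(\omega^n)}\lesssim\frac{2^j}{\theta_j(n)}=j2^{j/2}\sqrt n.
  \]
  In both cases \eqref{eq:root} follows from $2^j\le2/f(\omega^nz)$.
  For the last statement, let $f$ be the indicator of $F$.
\end{proof}

For example, suppose that $F$ makes $O(n^\gamma)$ errors on the first $n$ observations, for a rational $\gamma\in(0,1)$.
Staking $n^{-\gamma}\log^{-2}(n+1)$ on its prohibitions at time $n$ gives a valid predictor,
so $\U$ reproduces them at level $O(n^{(1+\gamma)/2}\log^2n)$.
Level $N$ at time $n$ corresponds to the error rate $N/n$.
Up to logarithmic factors, then, an error rate $\epsilon$ achieved under a statistical assumption
becomes an error rate $\sqrt\epsilon$ guaranteed under no assumption.

\section{Optimality of the square root}
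\label{sec:optimal}

If $F$ is decidable and makes finitely many errors on $\omega$, a constant level is enough:
use the laws ``$F$ never makes its $i$th error''.
For r.e.\ sets the square root cannot be avoided,
even if the observations are independent and the predictor ignores them.
Fix two different observations $a,b\in\Z$.
An \emph{order} is a computable, nondecreasing, and unbounded function $h:\N\to\N$.

\begin{theorem}\label{thm:optimal}
  Let $h$ be an order and $\gamma\in[0,1)$ be rational.
  There are a computable product measure $\mu$ and an r.e.\ set $S\subseteq\N$
  such that, for $\mu$-almost all $\omega$,
  \begin{equation}\label{eq:valid}
    \sum_{n\in S:\,z_n=b}n^{-\gamma}<\infty
  \end{equation}
  and, for infinitely many $n\in S$,
  \begin{equation}\label{eq:lower}
    \pi(\omega^{n-1}b)\ge\frac{n^{(1+\gamma)/2}}{h(n)}.
  \end{equation}
\end{theorem}

The predictor here stakes $f=n^{-\gamma}$ against $b$ at the times $n\in S$.
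It is valid by \eqref{eq:valid}, and the numerator in \eqref{eq:lower} is $\sqrt{n/f}$.
So the square root in \eqref{eq:root} is optimal for each such $\gamma$.
For $\gamma=0$ the two theorems differ only by the arbitrarily slow factor $h$.

\begin{proof}
  Choose a computable sequence of integers $l_k\ge2$, $k\in\N$,
  such that $l_{k+1}\ge2l_k$, $h(l_k)\ge4^{k+2}$, and $p_k:=l_k^{-(1-\gamma)/2}$ is rational.
  Under $\mu$ the observations are independent.
  For $l_k<n\le2l_k$, the $n$th observation is $b$ with probability $p_k$ and $a$ otherwise.
  At all other times it is $a$.
  We will enumerate sets $S_k\subseteq(l_k,2l_k]$, uniformly in $k$, and let $S$ be their union.

  Fix $k$ and put
  \[
    l:=l_k,\qquad p:=p_k,\qquad \delta:=2^{-k},\qquad B=B_k:=\lfloor4^{-k-1}pl\rfloor,
  \]
  with $\U_{\le0}:=\emptyset$.
  We go through the times $n=2l,2l-1,\ldots,l+1$ in decreasing order and choose observations $v_n\in\{a,b\}$,
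  trying to build a sequence with more than $B$ prefixes in $\U_{\le B}$.
  We keep a finite set $H\subseteq\U_{\le B}$; at first $H$ and $S_k$ are empty.
  At the start of step $n$, all elements of $H$ are longer than $n$.
  Let $E_n$ be the expected number, at that moment, of prefixes in $H$ of the sequence $\zeta v_{n+1}\ldots v_{2l}$,
  where $\zeta\in\Z^n$ is drawn from $\mu$.
  Clearly $E_n\le B$.
  We maintain the inequality
  \begin{equation}\label{eq:invariant}
    E_n\ge\frac\delta2\bigl(|S_k|+p(2l-n)\bigr),
  \end{equation}
  where $S_k$ has its value at the start of step $n$.
  It holds for $n=2l$.

  At step $n$ compute the rational numbers $E^a$ and $E^b$,
  the conditional versions of $E_n$ given that $\zeta$ ends in $a$ and in $b$, respectively.
  By independence, in both cases the first $n-1$ observations are still distributed according to $\mu$.
  Since
  \[
    (1-p)E^a+p\,(E^b+\delta/2)=E_n+\delta p/2,
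  \]
  at least one of $E^a$ and $E^b+\delta/2$ is at least $E_n+\delta p/2$.
  \begin{itemize}
  \item
    If $E^a\ge E_n+\delta p/2$, set $v_n:=a$.
    Then $E_{n-1}=E^a$, and \eqref{eq:invariant} is preserved.
  \item
    Otherwise set $v_n:=b$ and enumerate $n$ into $S_k$.
    Wait until the sequences $\sigma\in\Z^{n-1}$ for which $\sigma b$ has appeared in $\U_{\le B}$
    have total probability greater than $\delta$.
    Then add these $\sigma b$ to $H$.
    They have length $n$ and so are new, whence
    \[
      E_{n-1}\ge E^b+\delta\ge E_n+\delta/2+\delta p/2.
    \]
    Again \eqref{eq:invariant} is preserved.
  \end{itemize}
  If all $l$ steps were completed, we would have $B\ge E_l\ge\delta pl/2>B$.
  So the procedure waits forever at some step $n_k\in S_k$, which means that
  \begin{equation}\label{eq:stuck}
    \mu\{\omega\mid\pi(\omega^{n_k-1}b)\le B_k\}\le2^{-k}.
  \end{equation}
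  Applying \eqref{eq:invariant} at the start of that step, we also see that the final set $S_k$ satisfies
  \[
    |S_k|\le2B/\delta+1\le2^{-k-1}p_kl_k+1.
  \]

  Since $p_k^2l_k^{1-\gamma}=1$, the expectation of the sum in \eqref{eq:valid} is at most
  \[
    \sum_k|S_k|\,p_k\,l_k^{-\gamma}\le\sum_k\bigl(2^{-k-1}+l_k^{-1/2}\bigr)<\infty.
  \]
  So \eqref{eq:valid} holds almost surely.
  By \eqref{eq:stuck} and the Borel--Cantelli lemma, almost surely we have, for all large $k$,
  \[
    \pi(\omega^{n_k-1}b)\ge B_k+1>4^{-k-1}l_k^{(1+\gamma)/2}\ge\frac{n_k^{(1+\gamma)/2}}{h(n_k)},
  \]
  where we used $l_k\ge n_k/2$ and $h(n_k)\ge4^{k+2}$.
\end{proof}

\begin{remark}
  Vovk and Pavlovic \cite[Section~2]{VP} also discuss a wider notion of a law of nature:
  an r.e.\ set of finite sequences that is closed under continuation.
  The statement ``$b$ never occurs at a time in $S$'' is a law in this sense.
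  For $\gamma=0$ it is true with probability as close to 1 as we wish, once finitely many elements of $S$ are removed.
  If $h$ grows slowly, then almost surely no finite collection of laws in the narrow sense makes all its predictions.
  So the two notions differ in predictive power even on typical data.
\end{remark}

\section{Martin-L\"of randomness is not enough}
\label{sec:ML}

Almost sure statements in this area often hold for all Martin-L\"of random sequences.
Ours do not, and they can fail by nearly the largest possible margin.
Let $\lambda$ be the fair-coin measure on $\{a,b\}^\infty\subseteq\Z^\infty$.
A sequence is \emph{weakly 2-random} if it belongs to no null $\Pi^0_2$ set;
this property lies strictly between Martin-L\"of randomness and 2-randomness \cite{DH}.

\begin{theorem}\label{thm:ML}
  For every order $h$ there is a sequence $\omega$, weakly 2-random for $\lambda$,
  such that, for infinitely many $n$,
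  \[
    K(\omega^n)\le n+h(n)
    \quad\text{and}\quad
    \pi(\omega^n)>n/2.
  \]
\end{theorem}

At these times the predictor $f:=\min\{1,m/\lambda\}$, which is valid on $\omega$ by (R2), stakes at least $2^{-h(n)}$.
But $\MMM(\omega^n)=O(1/n)$ by \eqref{eq:pi}, and $\pi(\omega^n)$ is of the largest possible order.
For slowly growing $h$, this contradicts the conclusions of
Theorems~\ref{thm:main}, \ref{thm:K}, \ref{thm:discount}, and~\ref{thm:root}.
If $\Z$ has a third element $z$, the conclusion of Theorem~\ref{thm:Sol} fails too,
since $\lambda(z\mid\omega^n)=0$ and $\xi(z\mid\omega^n)\gtrsim2^nm(\omega^n)\ge2^{-h(n)}$.

We first find one such time inside any effectively closed set of positive measure.

\begin{lemma}\label{lem:closed}
  Let $P\subseteq\{a,b\}^\infty$ be effectively closed, with $\lambda(P)>0$.
  There is $c$ such that for each $N\in\N$ some $\sigma$ satisfies
  \[
    N\le|\sigma|\le2N,\quad
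    [\sigma]\cap P\ne\emptyset,\quad
    \pi(\sigma)>N,\quad
    K(\sigma)\le|\sigma|+K(N)+c.
  \]
\end{lemma}

\begin{proof}
  Write $P=\bigcap_sP_s$ for a computable decreasing sequence of clopen subsets of $\{a,b\}^\infty$,
  and put $\eta:=\lambda(P)$.
  Given $N$, we enumerate a list of sequences in consecutive rounds.

  Suppose a round starts at stage $s$.
  Begin with $\Box$ and, $2N$ times, append whichever of $a$ and $b$ keeps the larger part of $P_s$
  (say $a$ in case of a tie).
  This gives $\rho\in\{a,b\}^{2N}$ such that
  \begin{equation}\label{eq:density}
    \lambda(P_s\cap[\tau])\ge\eta2^{-|\tau|}\quad\text{for all }\tau\sqsubseteq\rho.
  \end{equation}
  Set $\sigma:=\rho$ and repeat the following.
  Put $\sigma$ on the list and wait for one of two events.
  If $P_t\cap[\sigma]=\emptyset$ at the current stage $t$, end the round.
  If $\sigma$ is found in $\U_{\le N}$ first, delete the last observation of $\sigma$ and continue.

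  At most $N$ prefixes of $\rho$ lie in $\U_{\le N}$.
  So a round has at most $N$ deletions, and always $|\sigma|\ge N$.
  Give each listed $\tau$ the weight $2^{-|\tau|}$.
  The weight listed in a round is less than $2\cdot2^{-|\sigma|}$, where $\sigma$ is the last sequence of the round.
  If the round ends at stage $t$, then \eqref{eq:density} gives
  \[
    \lambda(P_s)-\lambda(P_t)\ge\eta2^{-|\sigma|}\ge\eta2^{-2N}.
  \]
  Hence only finitely many rounds end, and their total weight is at most $2/\eta$.
  The last round adds weight at most 1 and waits forever at some $\sigma$.
  This $\sigma$ is not in $\U_{\le N}$, and $[\sigma]\cap P\ne\emptyset$ by compactness.

  Finally, the function
  \[
    q(\tau):=2^{-|\tau|}\sum_{N:\ \tau\text{ is on the list for }N}2^{-K(N)}
  \]
  is lower semicomputable, and its sum is at most $2/\eta+1$.
  The coding theorem gives the bound on $K(\sigma)$.
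\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ML}]
  List, not effectively, all null $\Pi^0_2$ subsets $Q_1,Q_2,\ldots$ of $\{a,b\}^\infty$.
  Let $P^0$ be a nonempty effectively closed set of sequences that are Martin-L\"of random for $\lambda$.
  Every nonempty effectively closed subset of $P^0$ has positive measure,
  because a null effectively closed set contains no random sequence.
  We define nonempty effectively closed sets $P^0\supseteq P^1\supseteq\cdots$.

  Given $P^{i-1}$, cover $Q_i$ by an effectively open set of measure less than $\lambda(P^{i-1})$.
  Let $P$ be $P^{i-1}$ with this open set removed, and let $c$ be the constant given by Lemma~\ref{lem:closed} for $P$.
  There is $N\ge i$ with $K(N)+c\le h(N)$:
  the least $N$ with $h(N)\ge j$ has complexity $O(\log j)$ and tends to infinity with $j$.
  Take the sequence $\sigma$ that the lemma provides for this $N$, and set $P^i:=P\cap[\sigma]$.
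  Then $|\sigma|\ge i$, $K(\sigma)\le|\sigma|+h(|\sigma|)$, and $\pi(\sigma)>|\sigma|/2$.

  By compactness $\bigcap_iP^i$ is nonempty, and any of its elements is as required.
\end{proof}

\begin{remark}
  Moving towards the root each time the opponent responds, as in the last two sections,
  is a tactic used for a different purpose in \cite[Theorem~8]{APS}.
  Hutter and Muchnik \cite{HM} found another failure of universal prediction on a Martin-L\"of random sequence:
  for some choices of $\xi$, the predictions do not converge to the true probabilities.
  Theorem~\ref{thm:ML} does not depend on the choice of universal objects.
\end{remark}

\section{Conclusion}

The \emph{a priori} time semimeasure was introduced as a tool for prediction without probability.
We have seen that it also governs data that do come from a computable probability measure.
It gives the excess of their complexity over their code length,
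and the weight that Solomonoff's predictor keeps on impossible observations.
A statistical assumption gains only a constant factor on the observations that occur.
On those that do not occur it can gain a square root, and essentially no more.

We do not know exactly which sequences satisfy \eqref{eq:K}.
They include the 2-random ones, and they are all Martin-L\"of random by the Levin--Schnorr theorem.
By Theorem~\ref{thm:ML}, they do not include all weakly 2-random ones.
It would be interesting to know whether they form one of the familiar randomness classes.
Another question is whether the logarithmic factor in \eqref{eq:root} is needed when the stakes tend to zero.

\begin{thebibliography}{99}

\bibitem{APS}
M.~Andreev, G.~Posobin, and A.~Shen.
Plain stopping time and conditional complexities revisited.
In \emph{MFCS 2018}, LIPIcs 117, pages 2:1--2:12, 2018.
Theorem numbers refer to arXiv:1708.08100.

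\bibitem{DH}
R.~G. Downey and D.~R. Hirschfeldt.
\emph{Algorithmic Randomness and Complexity}.
Springer, 2010.

\bibitem{EC}
A.~Ebtekar and M.~K. Cohen.
Golden Handcuffs make safer AI agents.
arXiv:2604.13609, 2026.

\bibitem{Gacs}
P.~G\'acs.
Exact expressions for some randomness tests.
\emph{Zeitschrift f\"ur Mathematische Logik und Grundlagen der Mathematik}, 26:385--394, 1980.

\bibitem{Hutter}
M.~Hutter.
On universal prediction and Bayesian confirmation.
\emph{Theoretical Computer Science}, 384:33--48, 2007.

\bibitem{HM}
M.~Hutter and An.~Muchnik.
On semimeasures predicting Martin-L\"of random sequences.
\emph{Theoretical Computer Science}, 382:247--261, 2007.

\bibitem{KS}
A.~Ku\v{c}era and T.~A. Slaman.
Randomness and recursive enumerability.
\emph{SIAM Journal on Computing}, 31:199--211, 2001.

\bibitem{Lindley}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289, 1952.

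\bibitem{Miller}
J.~S. Miller.
The $K$-degrees, low for $K$ degrees, and weakly low for $K$ sets.
\emph{Notre Dame Journal of Formal Logic}, 50:381--391, 2009.

\bibitem{MY1}
J.~S. Miller and L.~Yu.
On initial segment complexity and degrees of randomness.
\emph{Transactions of the American Mathematical Society}, 360:3193--3210, 2008.

\bibitem{MY2}
J.~S. Miller and L.~Yu.
Oscillation in the initial segment complexity of random reals.
\emph{Advances in Mathematics}, 226:4816--4840, 2011.

\bibitem{NST}
A.~Nies, F.~Stephan, and S.~A. Terwijn.
Randomness, relativization and Turing degrees.
\emph{Journal of Symbolic Logic}, 70:515--535, 2005.

\bibitem{SUV}
A.~Shen, V.~A. Uspensky, and N.~Vereshchagin.
\emph{Kolmogorov Complexity and Algorithmic Randomness}.
American Mathematical Society, 2017.

\bibitem{Sol}
R.~J. Solomonoff.
Complexity-based induction systems: comparisons and convergence theorems.
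\emph{IEEE Transactions on Information Theory}, 24:422--432, 1978.

\bibitem{VP}
V.~Vovk and D.~Pavlovic.
Universal probability-free prediction.
\emph{Annals of Mathematics and Artificial Intelligence}, 81:47--70, 2017.
Theorem numbers refer to the extended version, arXiv:1603.04283.

\end{thebibliography}

\end{document}
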